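\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Arbitrarily Small Overshoot under Bounded Disturbances:\\
an Exact Criterion for Controllable Linear Plants\\ on Polyhedral Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

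\begin{abstract}
A controllable linear plant with unconstrained control and an additive bounded disturbance has to be stabilized at the vertex of a polyhedral safe cone. We determine exactly when state feedback can make the Input-to-State Safety gain, that is, the overshoot per unit of disturbance, arbitrarily small. The disturbance must not excite certain zero modes of the plant, which are singled out by the signs of the modes with real nonnegative exponents. Nothing is assumed about relative degrees, invertibility or multiplicities of zeros. The best gain of all causal controllers is approached by a static Lipschitz homogeneous feedback that needs no bound on the disturbance. Linear controllers cannot do this in general.
\end{abstract}

\section{Introduction}

In nonovershooting control the set-point lies on the boundary of the safe set, so there is no margin to absorb a disturbance. Input-to-State Safety (ISSf) \cite{KA} asks that the resulting overshoot be bounded in terms of the size of the disturbance. Polyakov and Krstic \cite{PK} study this property for homogeneous systems on cones. They upgrade linear nonovershooting stabilizers of multi-input plants to homogeneous ones, and observe in simulations that the overshoot under perturbations becomes smaller. This raises the question answered here: \emph{for which plants, cones and disturbance channels can feedback make the overshoot as small as we wish?}

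For one output of a strict-feedback system this is possible by high-gain backstepping \cite{KB}. Such systems have no zero dynamics. Barrier designs adjust the ISSf gain once a suitable barrier function is available \cite{Alan,K24}, and a recent converse theorem relates ISSf to a Hamilton--Jacobi--Isaacs equation \cite{Margins}. These results do not say which plants admit small gains.

A linear controller responds symmetrically to the disturbances $q$ and $-q$. It can therefore make the overshoot small only by making all constrained outputs small. This is the classical problem of almost disturbance decoupling with internal stability \cite{W81,WW,Sch}. For generic disturbance channels it is unsolvable if there are more constraints than inputs, or if there is a zero in the right half-plane. The one-sided problem is different. It is known that real unstable zeros force undershoot of step responses \cite{LMB}, while nonreal ones do not \cite{Dar}. Real zeros with sign-definite directions also govern constrained controllability of right-invertible plants \cite{HC}. To the best of our knowledge, no necessary and sufficient condition for the one-sided disturbance problem was known, even for a half-space.

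For any controllable linear plant with unconstrained control, any polyhedral cone and any disturbance matrix we prove the following.
\begin{itemize}
\item The overshoot gain can be made arbitrarily small if and only if the disturbance excites no \emph{blocking} zero mode of the plant (Theorem \ref{thm:main}). This is a finite algebraic test (Corollary \ref{cor:finite}). Almost disturbance decoupling in the peak norm is the special case in which the cone is a subspace.
\item If the cone has interior points and the disturbance acts in all directions, the test asks that every real $\lambda\ge0$ be assignable as an eigenvalue with an eigenvector inside the cone (Corollary \ref{cor:full}). Nonreal zeros play no role, and there may be more constraints than inputs.
\item For a minimal plant with one input and one constraint, the test is the classical one with the imaginary axis moved to the first real nonnegative zero (Corollary \ref{cor:siso}).
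\item Whether it is zero or not, the best gain of all causal controllers is approached by a static Lipschitz homogeneous feedback. A given nonovershooting stabilizer can be kept unchanged on its invariant set, provided that this set is closed and convex and the stabilizer is ISS with respect to noise and additive perturbations (Theorem \ref{thm:upgrade}).
\end{itemize}

The key step is Theorem \ref{thm:pos}. It reduces a statement about all nonnegative integrable solutions of the adjoint system, which may be underdetermined, to its exponential polynomial solutions. The proof combines linear programming over rational functions \cite{Jer} with a vector form of the argument behind Landau's theorem on Laplace transforms \cite{Wid}, which is familiar from oscillation theory \cite{GL}. A related local-to-global principle for positivity in polynomial modules appears in \cite{EMT}. The passage from causal controllers to static feedback follows the invariant-set approach to peak-to-peak control \cite{Sha,BS,BM}, where nonlinear feedback is known to be able to outperform linear feedback \cite{Sto}.

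Section \ref{sec:problem} states the problem and Section \ref{sec:modes} introduces zero modes. The criterion is proved in Section \ref{sec:criterion} and the feedback is constructed in Section \ref{sec:feedback}. Examples and conclusions follow.

\textit{Notation}. $|\cdot|$ is the Euclidean norm; $\sgn a=a/|a|$ for a vector $a\ne\zero$ and $\sgn\zero=\zero$; $\one=(1,\ldots,1)^\top$; inequalities between vectors and $a^\pm=\max\{\pm a,0\}$ are componentwise; $a_I$ is the subvector with indices in $I$ and $\supp a=\{i:a_i\neq0\}$; $L^1$ and $L^\infty$ refer to $[0,\infty)$ unless an interval is indicated; ``eventually'' means for all sufficiently large $t$; ISS means Input-to-State Stability \cite{Son}. We put
\[
\partial=-\frac{d}{dt},\qquad \hat w(s)=\int_0^\infty e^{st}w(t)\,dt .
\]

\section{Problem Statement}\label{sec:problem}

The plant and its safe cone are
\begin{equation}\label{eq:plant}
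\dot x=Ax+Bu+Dq,\qquad \Sigma=\{x\in\R^n: Hx\ge\zero\},
\end{equation}
where $u(t)\in\R^m$ is the control, $q(t)\in\R^k$ is an essentially bounded disturbance, and $H\in\R^{p\times n}$ has nonzero rows $h_1^\top,\ldots,h_p^\top$. The only standing assumption is the following.

\begin{assumption}\label{as:1}
The pair $\{A,B\}$ is controllable.
\end{assumption}

\begin{definition}
A closed-loop system is \emph{ISSf from $\Omega\subset\Sigma$ with gain $\gamma$} if
\[
h_i^\top x(t)\ge-\gamma\|q\|_{L^\infty(0,t)}
\]
for all $t\ge0$, $x(0)\in\Omega$, $q\in L^\infty$ and $i=1,\ldots,p$.
\end{definition}

We compare feedback laws with a much larger class of controllers.

\begin{definition}
A \emph{strategy} assigns a measurable control $u$ to each disturbance with $\|q\|_{L^\infty}\le1$, in such a way that
\begin{itemize}
\item for every $t$, the restriction of $u$ to $[0,t]$ depends only on the restriction of $q$ to $[0,t]$;
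\item $u$ and the solution $x$ with $x(0)=\zero$ are bounded by a constant independent of $q$.
\end{itemize}
Its \emph{overshoot} is $\sup_{q,t,i}(-h_i^\top x(t))$. The \emph{optimal gain} $\gamma^*$ is the infimum of the overshoots of all strategies.
\end{definition}

A strategy may be nonlinear and time-varying, and it knows both the bound and the past of the disturbance. No causal controller that keeps the state and the control uniformly bounded for $\|q\|_{L^\infty}\le1$ can have a gain below $\gamma^*$ from a set containing the origin.

Our first aim is to decide when $\gamma^*=0$. The second is to realize every gain $\gamma>\gamma^*$ by a static state feedback that makes the closed-loop system ISS.

\section{Zero Modes}\label{sec:modes}

\subsection{The adjoint system}

With the plant and the cone we associate the system
\begin{equation}\label{eq:adj}
\dot\psi=-A^\top\psi-H^\top\eta,\qquad B^\top\psi=\zero,\qquad t\ge0,
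\end{equation}
where $\psi$ is locally absolutely continuous and $\eta$ is locally integrable. Differentiating $\psi(t)^\top x(t_0+t)$ gives an identity that does not involve the control:
\begin{equation}\label{eq:green}
\int_0^T\!\eta(t)^\top Hx(t_0+t)\,dt=\psi(0)^\top x(t_0)-\psi(T)^\top x(t_0+T)+\int_0^T\!\psi(t)^\top Dq(t_0+t)\,dt .
\end{equation}
By Assumption \ref{as:1}, the state $\psi$ is observable from the output $B^\top\psi$. Hence there is $C>0$ such that all solutions of \eqref{eq:adj} satisfy
\begin{equation}\label{eq:obs}
|\psi(t)|\le C\int_t^{t+1}|\eta(\tau)|\,d\tau .
\end{equation}

A \emph{mode with exponent $s\in\mathbb C$} of a linear differential system is a solution $e^{-st}P(t)$ with a complex vector polynomial $P$. Its degree is that of $P$, and it is \emph{real} if $s$ and $P$ are real. Unless another system is named, modes are those of \eqref{eq:adj}. The modes of degree zero are $e^{-st}(w,\bar\eta)$ with
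\begin{equation}\label{eq:zero}
w^\top(sI_n-A)=\bar\eta^\top H,\qquad w^\top B=\zero .
\end{equation}
If $(A,B,H)$ is right-invertible, these are its invariant zeros and their left directions, and modes of higher degree correspond to multiple zeros. Otherwise there are nonzero modes with every exponent.

Call $\bar x$ an \emph{equilibrium} if $A\bar x\in\ran B$, and put
\[
J_0=\{i:\ h_i^\top\bar x=0\text{ for every equilibrium }\bar x\in\Sigma\}.
\]
These are the constraints from which one cannot back off in a steady state.

\begin{definition}\label{def:block}
An \emph{envelope} is a finite sum $(\psi^*,\eta^*)$ of real modes with positive exponents such that $\eta^*(t)\ge\zero$ eventually. A mode $(\psi,\eta)$ is
\begin{itemize}
\item \emph{dominated} if, for some envelope, $|\eta_i(t)|\le\eta_i^*(t)$ eventually for all $i$;
\item \emph{pinned} if it is bounded on $[0,\infty)$ and $\eta_i\equiv0$ for all $i\notin J_0$;
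\item \emph{blocking} if it is dominated or pinned.
\end{itemize}
\end{definition}

A nonzero component of an envelope is asymptotic to $ct^le^{-\mu t}$ with $c>0$. We call $\mu$ its \emph{leading exponent}. Sums and positive multiples of envelopes are envelopes, and leading terms do not cancel in such sums.

\subsection{Algebraic tools}

The next three lemmas are standard (see \cite{PW,Jer,Schr}). We record them in the form used below.

\begin{lemma}\label{lem:elim}
For real polynomial matrices $R_1,R_2$ there is a real polynomial matrix $N$ with the following properties. Every distributional solution of $R_1(\partial)w_1+R_2(\partial)w_2=\zero$ on $(0,\infty)$ satisfies $N(\partial)w_1=\zero$. Every mode of $N(\partial)w_1=\zero$ extends to a mode $(w_1,w_2)$ of the original system with the same exponent, and real modes extend to real modes.
\end{lemma}

\begin{proof}
Take unimodular $U,U'$ such that $UR_2U'$ is in Smith form, with nonzero diagonal entries $a_1,\ldots,a_r$. Let $N$ consist of the rows of $UR_1$ after the $r$th, or of a zero row if there are none. The first $r$ equations can be solved for $w_2$, because each $a_j(\partial)$ maps the space of functions $e^{-st}P(t)$ onto itself.
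\end{proof}

We call $N$ the \emph{eliminant for $w_1$}.

\begin{lemma}\label{lem:res}
Let $N$ be a polynomial matrix.
\begin{itemize}
\item[1)] If $N(\partial)w=\zero$ on $(0,\infty)$ and $e^{\lambda t}w\in L^1$ for all $\lambda<\sigma$, then $N(s)\hat w(s)$ equals a polynomial on $\re s<\sigma$.
\item[2)] If $r$ is rational and $Nr$ is a polynomial, then $w(t)=-\operatorname{Res}_{s=s_0}e^{-st}r(s)$ is a mode of $N(\partial)w=\zero$ with exponent $s_0$. If $r_i$ has no pole at $s_0$, then $w_i\equiv0$. If $r_i(s_0-\eps)\sim c\,\eps^{-l-1}$ as $\eps\to0$, with $c\neq0$ and $l\ge0$, then $w_i(t)\sim c\,t^le^{-s_0t}/l!$ as $t\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
For 1), extend $w$ by zero to $t<0$. Then $N(\partial)w$ is a distribution supported at $0$, so its transform is a polynomial. For 2), apply $N(\partial)$ under the residue sign and expand $e^{-st}$ at $s_0$.
\end{proof}

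We call the mode in 2) the \emph{principal part} of $r$ at $s_0$.

\begin{lemma}\label{lem:lp}
Consider finitely many linear equations and nonstrict inequalities whose coefficients are real rational functions of $\eps$. If they have a solution $r(\eps)$ for every small $\eps>0$, then they have such a solution that is rational in $\eps$. If $r_i(\eps)\to+\infty$ as $\eps\to0^+$ for a given $i$, the rational solution can be chosen with the same property.
\end{lemma}

\begin{proof}
A rational function has constant sign for small $\eps>0$, so Fourier--Motzkin elimination takes the same steps for all such $\eps$. The admissible values of $r_i$ form an interval whose ends are rational functions or infinite. Choose the upper end if it is finite, and otherwise the larger of the lower end and $1/\eps$. Back substitution gives the remaining coordinates.
\end{proof}

\section{Overshoot on Polyhedral Cones}\label{sec:criterion}

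\subsection{Nonnegative solutions of the adjoint system}

\begin{theorem}\label{thm:pos}
Let Assumption \ref{as:1} hold and let $d\in\R^n$. If $d^\top\psi\equiv0$ for every dominated mode, then $d^\top\psi\equiv0$ for every real solution of \eqref{eq:adj} with $\eta\in L^1$ and $\eta\ge\zero$.
\end{theorem}

\begin{proof}
Fix such a solution and put $\zeta=d^\top\psi$. Define $\sigma_i,\lambda_i\in[0,\infty]$ as follows. The number $\sigma_i$ is the supremum of all $\lambda$ with $e^{\lambda t}\eta_i\in L^1$. The number $\lambda_i$ is the infimum of the leading exponents of the nonzero $i$th components of envelopes, with $\inf\emptyset=\infty$. Let
\[
I(\lambda)=\{i:\lambda_i\ge\lambda\}.
\]
For every $\lambda>0$, adding envelopes gives one whose components outside $I(\lambda)$ all have leading exponents less than $\lambda$. In those components it eventually exceeds every mode with $\re s=\lambda$. Adding it to a real mode proves the following rule.

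\begin{quote}
(E) Let a real mode $(\tilde\psi,\tilde\eta)$ with exponent $\lambda>0$ satisfy $\tilde\eta_i\ge0$ eventually for all $i\in I(\lambda)$. Then $\lambda_i\le\lambda$ whenever $\tilde\eta_i\not\equiv0$. Moreover, a mode with $\re s=\lambda$ is dominated if its $i$th $\eta$-component is $O(\tilde\eta_i)$ for each $i\in I(\lambda)$.
\end{quote}

\textit{Step 1: relations with positive coefficients.}
Let $\sigma\in[0,\infty)$ and suppose that $I=\{i:\lambda_i>\sigma\}$ is nonempty. Let $N$ be the eliminant for $\eta_I$. For $\lambda$ slightly greater than $\sigma$ we have $I(\lambda)=I$ and $\lambda<\lambda_i$ for $i\in I$. There is no nonzero $r\ge\zero$ with $N(\lambda)r=\zero$, since $e^{-\lambda t}r$ would extend to a mode contradicting (E). By Gordan's alternative, $v^\top N(\lambda)\ge\one^\top$ has a solution $v$. By Lemma \ref{lem:lp} we may take $v$ rational in $\lambda$. Multiplying by the square of its denominator, we obtain polynomials $m_i$ such that
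\begin{equation}\label{eq:rel}
\sum_{i\in I}m_i(\partial)\eta_i=0
\end{equation}
and $m_i(\lambda)>0$ for $\lambda$ slightly greater than $\sigma$. The same argument with $\eps=1/\lambda$ applies to $I_\infty=\{i:\lambda_i=\infty\}$. It gives \eqref{eq:rel} with $I=I_\infty$ and $m_i(\lambda)>0$ for large $\lambda$.

\textit{Step 2: $\sigma_i\ge\lambda_i$ for all $i$.}
Suppose not. Among the indices with $\sigma_i<\lambda_i$, choose $i_0$ with the least $\sigma_i$, and call this value $\sigma$. Then $\sigma_i\ge\sigma$ for all $i\in I(\sigma)$. Put $I=\{i:\lambda_i>\sigma\}$, so that $i_0\in I$.

We first show that
\begin{equation}\label{eq:finite}
\hat\eta_i(\sigma)<\infty,\qquad i\in I.
\end{equation}
For $\sigma=0$ this is assumed. For $\sigma>0$, let $N$ be the eliminant for $\eta_{I(\sigma)}$, and let $b$ be the polynomial given by Lemma \ref{lem:res}. The system
\[
N(\sigma-\eps)r=b(\sigma-\eps),\qquad r\ge\zero
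\]
is solved by $r=\hat\eta_{I(\sigma)}(\sigma-\eps)$. If \eqref{eq:finite} fails for some $i$, Lemma \ref{lem:lp} gives a rational solution whose $i$th component has a pole. Its principal part at $\sigma$ is eventually nonnegative and has a nonzero $i$th component. Lemma \ref{lem:elim} and (E) give $\lambda_i\le\sigma$, a contradiction.

Now take the relation \eqref{eq:rel} and write $m_i(\sigma+z)=z^{k_i}\sum_{\nu=0}^{L}c_{i\nu}z^\nu$ with $c_{i0}>0$. By Lemma \ref{lem:res},
\begin{equation}\label{eq:beta}
\sum_{i\in I}m_i(\sigma+z)\,\hat\eta_i(\sigma+z)=\sum_j\beta_jz^j,\qquad z<0,
\end{equation}
where the sum on the right is finite. Introduce the moments
\[
a_{i,l}=\frac1{l!}\int_0^\infty t^le^{\sigma t}\eta_i(t)\,dt\in[0,\infty],\qquad S_j=\sum_{i\in I}a_{i,j-k_i},
\]
with $a_{i,l}=0$ for $l<0$. We prove by induction on $j\ge0$ that
\begin{equation}\label{eq:rec}
S_j<\infty,\qquad \sum_{i\in I}\sum_{\nu=0}^Lc_{i\nu}\,a_{i,j-k_i-\nu}=\beta_j .
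\end{equation}
Assume this for all smaller indices. If $k_i>j$, the $i$th term of \eqref{eq:beta} is $o(z^j)$ by \eqref{eq:finite}. If $l=j-k_i\ge0$, Taylor's formula for $e^{zt}$ with integral remainder and monotone convergence give
\[
\hat\eta_i(\sigma+z)=\sum_{0\le\nu<l}a_{i,\nu}z^\nu+z^l\rho_i(z),\qquad 0\le\rho_i(z)\uparrow a_{i,l}\quad\text{as }z\uparrow0 .
\]
Substitute these expansions into \eqref{eq:beta}. The polynomial terms of degree less than $j$ cancel by the induction hypothesis. After division by $z^j$ we find that
\[
\sum_{i\in I:\,k_i\le j}(c_{i0}+O(z))\rho_i(z)\ \longrightarrow\ \beta_j-\sum_{i\in I}\sum_{\nu=1}^Lc_{i\nu}\,a_{i,j-k_i-\nu}\qquad\text{as }z\uparrow0 .
\]
The limit is finite and all terms on the left are nonnegative for small $|z|$. This proves \eqref{eq:rec}.

For large $j$, \eqref{eq:rec} gives $S_j\le C(S_{j-1}+\cdots+S_{j-L})$. Thus $S_j$ grows at most geometrically. Hence $\hat\eta_{i_0}(\sigma+z)=\sum_la_{i_0,l}z^l$ is finite for small $z>0$, which contradicts $\sigma_{i_0}=\sigma$.

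\textit{Step 3: $\zeta$ is a decaying exponential polynomial.}
For $i\in I_\infty$, Step 2 shows that $\hat\eta_i$ converges everywhere. By Step 1 and Lemma \ref{lem:res}, $\sum_{i\in I_\infty}m_i\hat\eta_i$ is a polynomial, and each $m_i(\lambda)$ is positive for large $\lambda$. Hence $\hat\eta_i(\lambda)$ grows at most polynomially as $\lambda\to+\infty$. Since $\eta_i\ge0$, it follows that $\eta_i=0$ almost everywhere.

Add the equations $\eta_{I_\infty}=\zero$ and $\zeta=d^\top\psi$ to \eqref{eq:adj}, and take the eliminant for $\zeta$. If it were zero, then $\zeta=e^{-\lambda t}$ would extend to a mode for every $\lambda$. For large $\lambda$ we have $I(\lambda)=I_\infty$, so this mode would be dominated by (E), contrary to the hypothesis. Thus $\zeta$ solves a nontrivial scalar equation with constant coefficients. By \eqref{eq:obs} it tends to zero. So $\hat\zeta$ is rational, with all poles in $\re s>0$.

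\textit{Step 4: $\zeta\equiv0$.}
Otherwise let $s_0$ be a pole of $\hat\zeta$ with the least real part $\lambda>0$. Add only the equation $\zeta=d^\top\psi$ to \eqref{eq:adj}, and let $N$ be the eliminant for $(\eta_{I(\lambda)},\zeta)$. By Step 2, the transforms of these variables converge for $\re s<\lambda$. Let $b$ be the polynomial given by Lemma \ref{lem:res}. Consider the following system for a real vector $r$ and a complex vector $r'$:
\begin{gather*}
N(\lambda-\eps)\binom{r}{\hat\zeta(\lambda-\eps)}=b(\lambda-\eps),\qquad
N(s_0-\eps)\binom{r'}{\hat\zeta(s_0-\eps)}=b(s_0-\eps),\\
-r\le\re r'\le r,\qquad -r\le\im r'\le r .
\end{gather*}
Since $\eta\ge\zero$, it is solved by $r=\hat\eta_{I(\lambda)}(\lambda-\eps)$ and $r'=\hat\eta_{I(\lambda)}(s_0-\eps)$. By Lemma \ref{lem:lp} it has a rational solution. Take the principal parts at $\lambda$ and at $s_0$, and extend them by Lemma \ref{lem:elim}. The first is a real mode that is eventually nonnegative on $I(\lambda)$. The pole of $r_i'$ has order at most that of $r_i$, so the second mode is dominated by (E). Its $\zeta$-component is nonzero because $s_0$ is a pole of $\hat\zeta$. This contradicts the hypothesis.
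\end{proof}

The corresponding fact for pinned modes involves no signs and is simpler.

\begin{lemma}\label{lem:pin}
Let Assumption \ref{as:1} hold and let $d\in\R^n$. If $d^\top\psi\equiv0$ for every pinned mode, then $d^\top\psi\equiv0$ for every solution of \eqref{eq:adj} with $\eta\in L^\infty$ and $\eta_i=0$ for $i\notin J_0$.
\end{lemma}

\begin{proof}
Add the equations $\eta_i=0$, $i\notin J_0$, and $\zeta=d^\top\psi$ to \eqref{eq:adj}, and let $N$ be the eliminant for $\zeta$. We have $N(s)\ne\zero$ for $\re s>0$, since otherwise $\zeta=e^{-st}$ would extend to a pinned mode. So $\zeta$ is a sum of terms $e^{-st}P(t)$ with $\re s\le0$. By \eqref{eq:obs}, $\psi$ is bounded, and hence $\zeta$ is a trigonometric polynomial.

Suppose that $e^{-st}$, with $\re s=0$, occurs in $\zeta$. Let $(w,\bar\eta)$ be a limit point of $T^{-1}\int_0^Te^{st}(\psi,\eta)\,dt$ as $T\to\infty$. Integration by parts shows that it satisfies \eqref{eq:zero}. It defines a pinned mode with $d^\top w\ne0$, a contradiction.
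\end{proof}

\subsection{The criterion}

A \emph{return from $d\in\R^n$} is a solution $\xi$ of $\dot\xi=A\xi+Bv$, $\xi(0)=d$, with a bounded control $v$, such that $\xi$ and $v$ vanish eventually. By Assumption \ref{as:1}, the returns from $d$ form a nonempty affine space.

\begin{lemma}\label{lem:ret}
Let Assumption \ref{as:1} hold, and let $d^\top\psi\equiv0$ for every blocking mode. Then for every $\delta>0$ there are returns $\xi$ and $\tilde\xi$ from $d$ such that
\[
\text{\rm(a)}\ \ \sup_{l=0,1,\ldots}\int_l^{l+1}|(H\xi)^-|\,dt\le\delta,\qquad\qquad
\text{\rm(b)}\ \ \int_0^\infty|(H\tilde\xi)_{J_0}|\,dt\le\delta .
\]
\end{lemma}

\begin{proof}
(a) Let $E$ be the space of locally integrable $\R^p$-valued functions $y$ with $\int_l^{l+1}|y|\to0$, normed by $\sup_l\int_l^{l+1}|y|$. Its dual consists of the functions $\eta$ with $\sum_l\|\eta\|_{L^\infty(l,l+1)}<\infty$, and these belong to $L^1$.

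If (a) fails for some $\delta$, the affine space of outputs $H\xi$ is at a positive distance from the cone $\{y\ge\zero\}$. By the Hahn--Banach theorem there is $\eta\ge\zero$ in the dual such that $\int\eta^\top H\xi\,dt$ is negative for all returns from $d$. Being bounded above on an affine space, it is constant there. So it vanishes on the returns from $\zero$, and there is a vector $\psi_0$ such that
\[
\int_0^\infty\eta^\top H\xi\,dt=\psi_0^\top\xi(0)\quad\text{for all returns from all points},\qquad\psi_0^\top d<0 .
\]
Solve the differential equation in \eqref{eq:adj} with $\psi(0)=\psi_0$. Integrating $\frac d{dt}\psi^\top\xi$ gives $\int\psi^\top Bv\,dt=0$ for all returns. Every bounded $v$ with compact support is the control of a return from some point, as one sees by solving backward in time. Thus $B^\top\psi=\zero$, and we contradict Theorem \ref{thm:pos}.

(b) Repeat the argument in the space of $L^1$ functions indexed by $J_0$, separating the outputs from the origin. This yields a bounded $\eta$ supported in $J_0$, which contradicts Lemma \ref{lem:pin}.
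\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:1}, $\gamma^*=0$ if and only if
\begin{equation}\label{eq:crit}
D^\top\psi\equiv\zero\quad\text{for every blocking mode }(\psi,\eta).
\end{equation}
\end{theorem}

\begin{proof}
\textit{Sufficiency.} The strategy slowly builds a safety margin and afterwards responds linearly. Until the margin is ready, it treats the positive and negative parts of the disturbance separately.

Let $d_1,\ldots,d_k$ be the columns of $D$, and fix $\delta>0$. Choose returns $\tilde\xi_j$ from $d_j$ as in Lemma \ref{lem:ret}(b). By the definition of $J_0$, adding and scaling equilibria gives an equilibrium $\bar x\in\Sigma$ with
\begin{equation}\label{eq:margin}
h_i^\top\bar x\ge\sum_{j=1}^k\|H\tilde\xi_j\|_{L^1},\qquad i\notin J_0 .
\end{equation}
Let $\xi_0$ be any return from $\bar x$. Then $\bar x-\xi_0$ is an unperturbed trajectory that starts at $\zero$, and so is
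\[
x_b(t)=\frac1L\int_0^{\min\{t,L\}}\bigl(\bar x-\xi_0(t-\tau)\bigr)\,d\tau .
\]
Fix $L>\|H\xi_0\|_{L^1}/\delta$. Then $Hx_b\ge-\delta\one$, and there is $T$ such that $x_b(t)=\bar x$ for $t\ge T$. Finally, choose returns $\xi_j$ from $d_j$ and $\xi_j'$ from $-d_j$ as in Lemma \ref{lem:ret}(a), with $\delta/(T+2)$ in place of $\delta$. With $t'=\min\{t,T\}$, put
\begin{align*}
x(t)=x_b(t)&+\sum_{j=1}^k\int_0^{t'}\bigl(q_j^+(\tau)\,\xi_j(t-\tau)+q_j^-(\tau)\,\xi_j'(t-\tau)\bigr)\,d\tau\\
&+\sum_{j=1}^k\int_{t'}^tq_j(\tau)\,\tilde\xi_j(t-\tau)\,d\tau .
\end{align*}
Define $u$ by the same formula, with each trajectory replaced by its control. Since $q_j^+-q_j^-=q_j$, the pair $(x,u)$ solves \eqref{eq:plant} with $x(0)=\zero$. It is causal and uniformly bounded for $\|q\|_{L^\infty}\le1$, so it defines a strategy.

The first sum contributes at least $-2k\delta$ to each $h_i^\top x$. The second sum vanishes for $t\le T$. For $t>T$ it contributes at least $-k\delta$ if $i\in J_0$, and it is compensated by \eqref{eq:margin} if $i\notin J_0$. Thus $\gamma^*\le(3k+1)\delta$ for every $\delta>0$.

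\textit{Necessity.} Suppose that \eqref{eq:crit} fails. Take any strategy, let $\gamma$ be its overshoot, and write $y=Hx$. We bound $\gamma$ from below by a positive number that is independent of the strategy.

Suppose first that the offending mode is dominated. Add its real or imaginary part, with a suitable sign, to its envelope, and shift time. We obtain a real, exponentially decaying solution of \eqref{eq:adj} with $\eta\ge\zero$ on $[0,\infty)$ and, by analyticity, $D^\top\psi\not\equiv\zero$. Apply \eqref{eq:green} with $t_0=0$, $q=-\sgn D^\top\psi$ and $T\to\infty$. This gives
\begin{equation}\label{eq:lower}
\gamma\int_0^\infty\one^\top\eta\,dt\ge\int_0^\infty|D^\top\psi|\,dt>0 .
\end{equation}

Suppose now that the offending mode is pinned. Apply Farkas' lemma for each $i\in J_0$ and add the results. This gives a constant solution $(\psi^0,\eta^0)$ of \eqref{eq:adj} with $\eta^0\ge\zero$ and $\eta_i^0\ge1$ for $i\in J_0$. If $D^\top\psi^0\ne\zero$, take $q=-\sgn D^\top\psi^0$, divide \eqref{eq:green} by $T$ and let $T\to\infty$. We get $\gamma\one^\top\eta^0\ge|D^\top\psi^0|$, as required.

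So let $D^\top\psi^0=\zero$. By \eqref{eq:green}, $\int_0^T(\eta^0)^\top y\,dt$ is bounded uniformly in $T$ and $q$. Since $|y_i|\le y_i+2\gamma$, we have
\begin{equation}\label{eq:mean}
\int_0^T|y_{J_0}|\,dt\le C_0\gamma T+C_1,\qquad C_0=2\,\one^\top\eta^0,
\end{equation}
for all $T$ and all admissible $q$. The constant $C_1$ may depend on the strategy. Let $s$ be the exponent of the offending mode, and let $(\psi,\eta)$ be its real or imaginary part, chosen so that $D^\top\psi\not\equiv\zero$.

If $\re s=0$, this solution is periodic or constant, and $|D^\top\psi|$ has a mean value $c>0$. With $q=\sgn D^\top\psi$, \eqref{eq:green} and \eqref{eq:mean} give $c\le C_0\gamma\|\eta\|_{L^\infty}$.

If $\re s>0$, let $\theta_0,\theta_1,\ldots$ be independent fair random signs. Put $q(j+t)=\theta_j\sgn D^\top\psi(t)$ for $0\le t<1$. By causality, $x(j)$ is independent of $\theta_j$. Apply \eqref{eq:green} with $t_0=j$ and $T\to\infty$, multiply by $\theta_j$ and take expectations:
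\[
0<c:=\int_0^1|D^\top\psi|\,dt\le\mathbb E\int_0^\infty|\eta(t)|\,|y_{J_0}(j+t)|\,dt .
\]
Let $b_l=\max_{[l,l+1]}|\eta|$. These numbers decay exponentially. Summing over $0\le j<K$ and using \eqref{eq:mean}, we obtain $cK\le\sum_lb_l\bigl(C_0\gamma(K+l)+C_1\bigr)$. Letting $K\to\infty$ gives $c\le C_0\gamma\sum_lb_l$.
\end{proof}

\begin{remark}\label{rem:lin}
If $H$ is replaced by $\binom{H}{-H}$, the cone becomes the subspace $\ker H$ and every bounded mode is pinned. A linear strategy has the same overshoot for both cones. Hence linear controllers can make the gain arbitrarily small only if $D^\top\psi\equiv\zero$ for \emph{all} bounded modes.
\end{remark}

\subsection{Algebraic forms of the criterion}

Assumption \ref{as:1} is in force in the following four corollaries. The first one covers $D=I_n$, the additive perturbation considered in \cite{PK}.

\begin{corollary}\label{cor:full}
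Let $\Sigma$ have interior points and let $\operatorname{rank}[B\ D]=n$. Then $\gamma^*=0$ if and only if for every real $\lambda\ge0$ there is $v\in\R^n$ such that
\begin{equation}\label{eq:eig}
Hv>\zero,\qquad(\lambda I_n-A)v\in\ran B .
\end{equation}
\end{corollary}

\begin{proof}
By Gordan's alternative, \eqref{eq:eig} is unsolvable exactly when \eqref{eq:zero} has a real solution with $s=\lambda$ and $\zero\ne\bar\eta\ge\zero$. Such a mode is its own envelope if $\lambda>0$. It is pinned if $\lambda=0$, since then $\bar\eta^\top H\bar x=0$ for all equilibria. As $\Sigma$ has interior points, $H^\top\bar\eta\ne\zero$. So $w\ne\zero$, the rank condition gives $D^\top w\ne\zero$, and $\gamma^*>0$.

Conversely, let \eqref{eq:eig} be solvable for all $\lambda\ge0$. Then $J_0=\emptyset$. In a nonzero envelope, consider the smallest exponent and the highest power of $t$ that goes with it. Its coefficient would solve \eqref{eq:zero} with $\bar\eta\ge\zero$, and $\bar\eta\neq\zero$ by \eqref{eq:obs}. This is impossible, so the only blocking mode is zero.
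\end{proof}

\begin{corollary}\label{cor:siso}
Let $m=p=1$ and let $(A,B,H)$ be minimal. Put $G_u(s)=H(sI_n-A)^{-1}B$ and $G_q(s)=H(sI_n-A)^{-1}D$. If $G_u$ has no zero in $[0,\infty)$, then $\gamma^*=0$. Otherwise let $\lambda_*$ be the smallest such zero. Let $l_*$ be its multiplicity if $\lambda_*>0$, and let $l_*=1$ if $\lambda_*=0$. Then $\gamma^*=0$ if and only if, at every zero $s$ of $G_u$ of multiplicity $l$, the row $G_q$ vanishes
\[
\text{to order at least $l$ if }\re s>\lambda_*,\qquad\text{to order at least $\min\{l,l_*\}$ if }\re s=\lambda_* .
\]
\end{corollary}

\begin{proof}
The exponents of nonzero modes are the zeros of $G_u$. By minimality, they are not eigenvalues of $A$. For a zero $s$ of multiplicity $l$, the modes have $\eta=e^{-st}P(t)$ with $\deg P<l$, and $D^\top\psi=G_q(\partial)^\top\eta$. This vanishes for all $P$ of degree less than $j$ exactly when $G_q$ vanishes at $s$ to order at least $j$.

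The set $J_0$ is nonempty exactly when $G_u(0)=0$, and then all bounded modes are blocking. If $\lambda_*>0$, the slowest decay of an envelope is $t^{l_*-1}e^{-\lambda_*t}$. If there is no zero in $[0,\infty)$, the only envelope is zero. Now apply Theorem \ref{thm:main}.
\end{proof}

With several constraints, each one has its own critical vertical line.

\begin{corollary}\label{cor:sweep}
Let $(A,B,H)$ be right-invertible, and let its invariant zeros $s_l$ with $\re s_l\ge0$ be simple, with directions $(w_l,\bar\eta_l)$ that are real for real $s_l$. Start with $J=\emptyset$ and visit the positive real zeros in increasing order. Add $\supp\bar\eta_l$ to $J$ whenever the entries of $\bar\eta_l$ outside $J$ are all nonnegative or all nonpositive. Let $J(\lambda)$ be the set obtained after visiting the zeros in $(0,\lambda]$. Then $\gamma^*=0$ if and only if $D^\top w_l=\zero$ whenever
\[
\supp\bar\eta_l\subset J(\re s_l)\qquad\text{or}\qquad\supp\bar\eta_l\subset J_0 .
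\]
\end{corollary}

\begin{proof}
By induction on the exponents, a real mode can occur in an envelope only if it passes the sign test. Conversely, the sum of all modes that pass it, taken with suitable signs, is an envelope. So $J(\lambda)$ is the set of components that can have a leading exponent at most $\lambda$. The two inclusions therefore describe the dominated and the pinned modes.
\end{proof}

The criterion is finite in all other cases too.

\begin{corollary}\label{cor:finite}
In \eqref{eq:crit} it suffices to consider modes of degree at most $3n$, and envelopes that are sums of at most $p$ such modes. In particular, the property $\gamma^*=0$ is decidable for matrices with real algebraic entries.
\end{corollary}

\begin{proof}
Let $(\psi,\eta)$ be a dominated mode with exponent $s$ and $d^\top\psi\not\equiv0$ for a column $d$ of $D$. Put $\lambda=\re s$. Let $\mu_i$ be the leading exponent of the $i$th component of its envelope, with $\mu_i=\infty$ for a zero component. Keep only the terms $(\psi^\mu,\eta^\mu)$ of the envelope whose exponent $\mu$ equals some $\mu_i\le\lambda$. There are at most $p$ of them.

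Evaluate the transform of each such term at $z=\mu-\eps$, and that of $(\psi,\eta)$ at $z=s-\eps$. Each of these transforms satisfies equations of the form
\[
(zI_n-A^\top)\hat\psi-H^\top\hat\eta=-\psi(0),\qquad B^\top\hat\psi=\zero .
\]
For small $\eps>0$ and suitable constants $c,C>0$ and $a\in\mathbb C$, they also satisfy
\begin{gather*}
\hat\eta_i^\mu=0\ \text{ if }\mu_i>\mu,\qquad\hat\eta_i^\mu\ge c/\eps\ \text{ if }\mu_i=\mu,\qquad\re(a\,d^\top\hat\psi)\ge1/\eps,\\
\hat\eta_i=0\ \text{ if }\mu_i>\lambda,\qquad|\re\hat\eta_i|,\,|\im\hat\eta_i|\le C\hat\eta_i^\lambda\ \text{ if }\mu_i=\lambda .
\end{gather*}
Conversely, the principal parts of any rational solution of this linear system form an envelope and a dominated mode with $d^\top\psi\not\equiv0$.

The system splits into blocks. In each block at most $3n$ columns of the real coefficient matrix depend on $\eps$, and they do so affinely. The right-hand sides have at most a simple pole at $\eps=0$. A feasible linear system over the ordered field $\R(\eps)$ has a solution given by Cramer's rule from a nonsingular square submatrix: take a basic solution of the equations of a minimal face. Its poles at $0$ have order at most $3n+1$, so the resulting modes have degree at most $3n$.

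A pinned mode with $\re s>0$ is treated in the same way, with the constraints $\hat\eta_i=0$ for $i\notin J_0$ in place of the envelope. One with $\re s=0$ has degree zero. Finally, eventual nonnegativity and domination up to a constant are decided by leading terms. So \eqref{eq:crit} is a first-order sentence over the reals, and Tarski's theorem \cite{Tar} applies.
\end{proof}

\section{Homogeneous Stabilizer with Nearly Optimal Gain}\label{sec:feedback}

The strategy above measures the disturbance and knows its bound. Convexity removes the first requirement and homogeneity removes the second. In this section $\gamma^*$ need not be zero.

\begin{lemma}\label{lem:gauge}
Let Assumption \ref{as:1} hold and let $\gamma>\gamma^*$. There is a function $V:\R^n\to[0,\infty)$ that is positively homogeneous of degree one and is positive and smooth away from $\zero$, such that $W=V^2/2$ is strongly convex with a globally Lipschitz gradient. Moreover, there are $\kappa,c>0$ such that, with $u_c(e)=-\kappa B^\top\nabla W(e)$,
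\begin{gather}
h_i^\top e\ge-\gamma V(e)\qquad\text{for all }e\in\R^n,\ i=1,\ldots,p,\label{eq:V1}\\
\nabla V(e)^\top\bigl(Ae+Bu_c(e)+Dq\bigr)\le-cV(e)\qquad\text{if }e\ne\zero\text{ and }|q|\le V(e).\label{eq:V2}
\end{gather}
\end{lemma}

\begin{proof}
Take a strategy with overshoot less than $\gamma$, and let $M$ bound its controls. Put $g(\psi)=\sup\psi^\top x(t)$, where the supremum is over all $t$ and all admissible $q$. The function $g$ is finite, nonnegative and sublinear, and $g(-h_i)<\gamma$.

Given $q$ and $t$, replace the disturbance after time $t$ by $\sgn D^\top\psi$. By causality $x(t)$ does not change. Since $\psi^\top x(t+\tau)\le g(\psi)$, we have
\[
(\psi+\tau A^\top\psi)^\top x(t)\le g(\psi)+\tau\bigl(M|B^\top\psi|-|D^\top\psi|\bigr)+O(\tau^2)
\]
uniformly in $q$ and $t$. So the directional derivative of $g$ satisfies
\begin{equation}\label{eq:g}
g'(\psi;A^\top\psi)+|D^\top\psi|\le M|B^\top\psi| .
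\end{equation}

Choose $K$ and $Q\succ0$ with $(A+BK)Q+Q(A+BK)^\top\prec0$. The function $g_0(\psi)=\sqrt{\psi^\top Q\psi}$ satisfies $g_0'(\psi;A^\top\psi)\le M_0|B^\top\psi|-c_0|\psi|$ for some $M_0,c_0>0$. Let $\tilde g(\psi)=\int g(L\psi)\rho(L)\,dL$, where $\rho$ is a smooth probability density on $\R^{n\times n}$ supported within distance $\theta$ of $I_n$. Then $\tilde g$ is nonnegative, sublinear and smooth away from $\zero$. Since $g$ is Lipschitz, $\tilde g$ differs from $g$ by $O(\theta)|\psi|$ and satisfies \eqref{eq:g} up to $O(\theta)|\psi|$.

Put $G=\tilde g+\delta g_0$. Choosing first $\delta>0$ and then $\theta$ small, we obtain $G(-h_i)\le\gamma$ and
\begin{equation}\label{eq:G}
\psi^\top A\nabla G(\psi)+|D^\top\psi|\le M_1|B^\top\psi|-c_1|\psi|,\qquad\psi\ne\zero,
\end{equation}
with $c_1>0$. The Hessian of $G^2/2$ is $G\nabla^2G+\nabla G\nabla G^\top$. It is homogeneous of degree zero. It is positive definite, because the kernel of $\nabla^2G$ is spanned by $\psi$ and $\psi^\top\nabla G=G>0$. Thus $G^2/2$ is strongly convex with a Lipschitz gradient, and so is its Legendre transform $W$.

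By polarity \cite[Section 15]{Roc}, $W=V^2/2$, where $V$ is the gauge of the convex body with support function $G$. The inequality $\psi^\top e\le G(\psi)V(e)$ gives \eqref{eq:V1}. If $V(e)=1$ and $\psi=\nabla V(e)$, then $G(\psi)=1$ and $e=\nabla G(\psi)$. By \eqref{eq:G}, the left-hand side of \eqref{eq:V2} is then at most
\[
M_1|B^\top\psi|-\kappa|B^\top\psi|^2-c_1|\psi|\le\frac{M_1^2}{4\kappa}-c_1|\psi| .
\]
This is uniformly negative for large $\kappa$. Homogeneity gives \eqref{eq:V2} for all $e\neq\zero$.
\end{proof}

In general $V(-e)\ne V(e)$. This asymmetry is what a linear design lacks. As in \cite{PK}, we now use the construction to upgrade an existing stabilizer.

\begin{theorem}\label{thm:upgrade}
Let Assumption \ref{as:1} hold, let $\gamma>\gamma^*$, and take $V,u_c$ from Lemma \ref{lem:gauge}. Let $u_0:\R^n\to\R^m$ be continuous and such that $\dot x=Ax+Bu_0(x+q_1)+q_2$ is ISS with respect to $(q_1,q_2)$. Let $\Omega\subset\Sigma$ be a closed convex set that contains $\zero$ and is positively invariant for $\dot x=Ax+Bu_0(x)$. Define
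\begin{equation}\label{eq:u}
u(x)=u_0(\pi(x))+u_c(x-\pi(x)),\qquad\pi(x)=\arg\min_{\omega\in\Omega}V(x-\omega).
\end{equation}
Then
\begin{itemize}
\item $u$ is continuous and coincides with $u_0$ on $\Omega$;
\item the system \eqref{eq:plant}, \eqref{eq:u} is ISS on $\R^n$, and it is ISSf from $\Omega$ with gain $\gamma$;
\item if $u_0$ is linear and $\Omega$ is a cone, then $u$ is globally Lipschitz and $u(ax)=au(x)$ for all $a>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $e=x-\pi(x)$. By strong convexity of $W$, the minimizer is unique and is characterized by
\begin{equation}\label{eq:vi}
\nabla W(e)^\top(\omega-\pi(x))\le0,\qquad\omega\in\Omega .
\end{equation}
Adding \eqref{eq:vi} for two points $x,x'$ gives
\[
(\nabla W(e)-\nabla W(e'))^\top(e-e')\le(\nabla W(e)-\nabla W(e'))^\top(x-x').
\]
So $e$ and $\pi$ are globally Lipschitz. If $\Omega$ is a cone, they are also positively homogeneous. This proves the first and third claims.

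Outside $\Omega$ the function $\varrho(x)=V(e)$ is continuously differentiable, with gradient $\nabla V(e)$. The invariance of $\Omega$ and \eqref{eq:vi} imply $\nabla V(e)^\top(A\pi+Bu_0(\pi))\le0$. Since
\[
\dot x=\bigl(A\pi+Bu_0(\pi)\bigr)+\bigl(Ae+Bu_c(e)+Dq\bigr),
\]
inequality \eqref{eq:V2} gives $\dot\varrho\le-c\varrho$ whenever $\varrho>|q|$. Hence every solution satisfies
\begin{equation}\label{eq:rho}
\varrho(x(t))\le\max\bigl\{e^{-ct}\varrho(x(0)),\ \|q\|_{L^\infty(0,t)}\bigr\}.
\end{equation}
By \eqref{eq:V1} and $\pi(x)\in\Sigma$, we have $h_i^\top x\ge-\gamma\varrho(x)$. This proves the ISSf estimate.

Finally, the closed-loop system can be written as $\dot x=Ax+Bu_0(x-e)+(Bu_c(e)+Dq)$. Here $|e|+|u_c(e)|\le C\varrho(x)$ and $\varrho(x(0))\le V(x(0))$. Thus \eqref{eq:rho} and the hypothesis on $u_0$ form a cascade of two ISS estimates. This gives forward completeness and ISS \cite{Son}.
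\end{proof}

Every stabilizing linear feedback is an admissible $u_0$. Taking $\Omega=\{\zero\}$ and using Theorem \ref{thm:main}, we obtain the answer to our question.

\begin{corollary}
Under Assumption \ref{as:1}, $\gamma^*$ is the infimum of the ISSf gains from the origin over all globally Lipschitz, positively homogeneous static state feedbacks that make the plant ISS. This infimum is zero if and only if \eqref{eq:crit} holds.
\end{corollary}

\begin{remark}
Unperturbed trajectories in $\Omega$ are unchanged by the upgrade, so finite-time convergence on $\Omega$ is preserved. The invariant cones of the finite-time stabilizers in \cite{PK} need not be convex. For a nonconvex $\Omega$ the same gain is obtained by the dynamic tube controller (cf.\ \cite{MSR})
\[
u=u_0(\xi)+u_c(x-\xi),\qquad\dot\xi=A\xi+Bu_0(\xi),\qquad\xi(0)=x(0).
\]
Indeed, \eqref{eq:V2} gives $V(x-\xi)\le\|q\|_{L^\infty(0,t)}$.
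\end{remark}

\begin{remark}
If $u_0$ is linear, a measurement noise $q_1$ changes the control \eqref{eq:u} by $O(|q_1|)$. The margin in \eqref{eq:V2} then gives $h_i^\top x(t)\ge-\gamma\max\{\|q\|_{L^\infty},C\|q_1\|_{L^\infty}\}$ for $x(0)\in\Omega$. The constant $C$, the Lipschitz constant of $u$ and the ISS gain may grow without bound as $\gamma\downarrow\gamma^*$. We claim no estimates for them.
\end{remark}

\section{Examples}

\subsection{Three constraints and two inputs}

Take the plant and the linear invariant cone from the numerical example of \cite{PK}:
\[
A=\begin{pmatrix}3&0&1\\0&-1&1\\-2&0&0\end{pmatrix},\quad
B=\begin{pmatrix}1&-1\\0&1\\0&1\end{pmatrix},\quad
H=\begin{pmatrix}1&0&1\\0&1&-1\\0&0&-1\end{pmatrix},\quad D=I_3 .
\]
The third constraint is auxiliary in \cite{PK}. Here we enforce all three. The range of $B$ is the plane orthogonal to $w=(0,1,-1)^\top$, and
\[
w^\top(\lambda I_3-A)=(-2,\ \lambda+1,\ -2)\,H .
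\]
Under a constant disturbance, every steady state satisfies $(-2,1,-2)Hx=w^\top q$. By the symmetry $q\mapsto-q$, every linear time-invariant stabilizing controller therefore has gain at least $\sqrt2/5$.

On the other hand, $v=H^{-1}(\lambda+1,\ 4,\ \lambda+1)^\top$ solves \eqref{eq:eig} for every $\lambda\ge0$. Thus $\gamma^*=0$. By Theorem \ref{thm:upgrade}, the linear stabilizer of \cite{PK} can be changed outside $\Sigma$ alone so that the system becomes ISSf from all of $\Sigma$ with any prescribed positive gain.

\subsection{A real zero and a pair of complex zeros}

Consider a minimal plant with one constraint and
\[
G_u(s)=\frac{(s-a)\bigl((s-b)^2+1\bigr)}{s^4},\qquad G_q(s)=\frac{s-a}{s^4},\qquad a,b>0 .
\]
The disturbance excites the unstable complex zeros. By Remark \ref{rem:lin}, the gains of linear controllers are bounded away from zero for all $a,b>0$. Corollary \ref{cor:siso} gives
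\[
\gamma^*=0\quad\Longleftrightarrow\quad b<a .
\]
The threshold has a simple interpretation. While the output is held at $-\gamma$, the real mode of the zero dynamics stores a reserve of order $\gamma e^{at}$, which can later be released as positive output. Meanwhile the disturbance drives the complex modes to a size of order $e^{bt}$. The reserve overtakes them for every $\gamma>0$ exactly when $b<a$.

\section{Conclusions}

For controllable linear plants with unconstrained control and polyhedral safe cones, we have characterized when state feedback can make the overshoot under bounded disturbances arbitrarily small. Only the blocking zero modes matter, whereas linear controllers are obstructed by every bounded zero mode that the disturbance excites. Static homogeneous feedback does as well as any causal controller. The value of $\gamma^*$ when it is positive, the control effort needed to approach it, and the case of output feedback are not determined here.

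\begin{thebibliography}{99}

\bibitem{Alan} A.~Alan, A.~J. Taylor, C.~R. He, G.~Orosz, and A.~D. Ames. Safe controller synthesis with tunable input-to-state safe control barrier functions. \emph{IEEE Control Systems Letters}, 6, 2022.

\bibitem{BM} F.~Blanchini and S.~Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2nd edition, 2015.

\bibitem{BS} F.~Blanchini and M.~Sznaier. Persistent disturbance rejection via static-state feedback. \emph{IEEE Transactions on Automatic Control}, 40, 1995.

\bibitem{Dar} S.~Darbha. On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response. \emph{Automatica}, 39, 2003.

\bibitem{EMT} M.~Einsiedler, R.~Mouat, and S.~Tuncel. When does a submodule of $(\mathbb R[x_1,\ldots,x_k])^n$ contain a positive element? \emph{Monatshefte f\"ur Mathematik}, 140, 2003.

\bibitem{GL} I.~Gy\H{o}ri and G.~Ladas. \emph{Oscillation Theory of Delay Differential Equations}. Clarendon Press, 1991.

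\bibitem{HC} W.~P.~M.~H. Heemels and M.~K. Camlibel. Controllability of linear systems with input and state constraints. In \emph{Conference on Decision and Control}, 2007.

\bibitem{Jer} R.~G. Jeroslow. Asymptotic linear programming. \emph{Operations Research}, 21, 1973.

\bibitem{KA} S.~Kolathaya and A.~D. Ames. Input-to-state safety with control barrier functions. \emph{IEEE Control Systems Letters}, 3(1):108--113, 2019.

\bibitem{K24} M.~Krstic. Inverse optimal safety filters. \emph{IEEE Transactions on Automatic Control}, 69, 2024.

\bibitem{KB} M.~Krstic and M.~Bement. Nonovershooting control of strict-feedback nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 51(12):1938--1943, 2006.

\bibitem{LMB} K.~Lau, R.~H. Middleton, and J.~H. Braslavsky. Undershoot and settling time tradeoffs for nonminimum phase systems. \emph{IEEE Transactions on Automatic Control}, 48, 2003.

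\bibitem{MSR} D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c. Robust model predictive control of constrained linear systems with bounded disturbances. \emph{Automatica}, 41, 2005.

\bibitem{PW} J.~W. Polderman and J.~C. Willems. \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.

\bibitem{PK} A.~Polyakov and M.~Krstic. Homogeneous control systems on cones and nonovershooting finite-time stabilizers. arXiv:2305.08951, 2023.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Margins} Safety margins of inverse optimal ISSf controllers. Preprint, arXiv:2510.26397, 2025.

\bibitem{Sch} C.~Scherer. $H_\infty$-control by state-feedback for plants with zeros on the imaginary axis. \emph{SIAM Journal on Control and Optimization}, 30, 1992.

\bibitem{Schr} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

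\bibitem{Sha} J.~S. Shamma. Nonlinear state feedback for $\ell^1$ optimal control. \emph{Systems \& Control Letters}, 21, 1993.

\bibitem{Son} E.~D. Sontag. Smooth stabilization implies coprime factorization. \emph{IEEE Transactions on Automatic Control}, 34:435--443, 1989.

\bibitem{Sto} A.~A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. \emph{IEEE Transactions on Automatic Control}, 40, 1995.

\bibitem{Tar} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{WW} S.~Weiland and J.~C. Willems. Almost disturbance decoupling with internal stability. \emph{IEEE Transactions on Automatic Control}, 34, 1989.

\bibitem{Wid} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\bibitem{W81} J.~C. Willems. Almost invariant subspaces: an approach to high gain feedback design, Part I. \emph{IEEE Transactions on Automatic Control}, 26, 1981.

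\end{thebibliography}

\end{document}
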